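# THE CUBE-ROOT LAW FOR MULTIVARIATE FISHER TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fisher's $z$-transformation makes a sample correlation nearly Gaussian, with a variance that does not depend on the population. We determine how well one invertible transformation can do the same for a $d\times d$ correlation matrix. For $d\ge3$, curvature rules out every fixed smooth transformation. We show that a transformation depending on the sample size $n$, as a learned one does, nevertheless succeeds on average over populations. The smallest average total variation error has exact order $n^{-1/3}$. For every regular $m$-dimensional family, its leading coefficient lies between two dimensional constants times the average of $|R|^{1/3}$, where $R$ is the Riemann tensor of the information metric. Smooth diffeomorphisms attain this rate, and no measurable injection improves it. The worst-case error, in contrast, stays bounded away from zero. So does the excess negative log-likelihood, whose limit we identify exactly as the minimum of an elastic energy.

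## 1 INTRODUCTION

The transformation $z=\operatorname{artanh}\hat\rho$ reduces inference on a correlation coefficient to inference on a Gaussian mean (Fisher, 1921). The off-log map extends it to correlation matrices (Archakov & Hansen, 2021). The sampling covariance in off-log coordinates is much more stable across populations than that of the raw correlations (Archakov & Hansen, 2026a), and related charts continue to be proposed (Archakov & Hansen, 2026b; Hansen & Tong, 2026). No fixed chart makes the covariance constant, because such a chart would make the information metric flat (Holland, 1973; Amari, 1985).

CorTG (Anonymous, 2027) replaces the fixed chart with a learned one. It composes the off-log map with a diffeomorphism shared by all classes, and it models each class by a Gaussian. When the classes also share a covariance, as in Theorem B.12 of that paper, the model is a learned Fisher transformation. The classical obstruction does not apply to it. A learned map can change with the noise level and can vary on scales finer than the noise, so the delta method is unavailable.

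We ask what such maps can achieve. Our contributions are as follows:

- **Variance stabilization despite curvature.** For every regular family, we construct smooth diffeomorphisms whose average total variation error is $O(n^{-1/3})$.
- **A matching lower bound.** This rate and its dependence on curvature are optimal, even for randomized equivalences in the sense of Le Cam. For a curved family, the optimal $L^p$ norm of the error has order $n^{-1/(2p+1)}$ for every $1\le p\le\infty$.
- **The exact limit of likelihood training.** The optimal Kullback–Leibler risk converges to the minimum of an explicit energy, which is positive for every curved family. The learned class means converge along subsequences to minimizers of this energy.

## 2 PRELIMINARIES

**Correlation matrices.** Let $\mathcal C_d$ be the set of positive-definite matrices with unit diagonal, and let $m=d(d-1)/2$. The off-log map $\phi:\mathcal C_d\to\mathbb R^m$ lists the strictly lower-triangular entries of $\sqrt2\log C$. It is a diffeomorphism. Our main example has parameter $\theta=\phi(C)$ and observation $X_n=\phi(\widehat C_n)$, where $\widehat C_n$ is a sample correlation matrix.

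**Regular families.** Let $m\ge2$, and let $\Omega\subset\mathbb R^m$ be bounded, open and convex. Let $\Pi$ be a probability measure on $\Omega$ whose density $w$ is continuous and positive on $\overline\Omega$. Let $V$ be a smooth field of positive-definite matrices on $\mathbb R^m$.

An observation $X_n\in\mathbb R^m$ has law $P_{n,\theta}$, and $p_{n,\theta}$ denotes the density of $\sqrt n(X_n-\theta)$. We call the family *regular* if, for large $n$, the function $p_{n,\theta}(u)$ is positive and smooth on $\overline\Omega\times\mathbb R^m$ and

$$\eta_n:=\sup_{\theta\in\Omega}\mathrm{TV}\big(P_{n,\theta},\mathcal N(\theta,V(\theta)/n)\big)=o(n^{-1/3}),\tag{1}$$

$$p_{n,\theta}(u)\le b^{-1}e^{-b|u|}\quad\text{for some fixed }b>0.\tag{2}$$

Our total variation results use only (1).

**Curvature.** The information metric is $g=V^{-1}$. Its curvature tensor is $R$, with norm $|R|$, and $R(x,y,y,x)$ is the sectional curvature for orthonormal $x,y$. In normal coordinates, uniformly over centers in a compact set,

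$$g_x(v,v)=|v|^2-\tfrac13R(x,v,v,x)+O(|x|^3|v|^2),\tag{3}$$

$$d_g(x,y)^2=|x-y|^2-\tfrac13R(x,y,y,x)+O\big((|x|+|y|)^5\big).\tag{4}$$

**Notation.** Constants in $\lesssim$, $\gtrsim$ and $O_m(\cdot)$ depend only on $m$ and on the exponent $p$ below. Constants in $O(\cdot)$ may also depend on the family. We write $|S|$ for Lebesgue measure and $H$ for differential entropy, with $H=-\infty$ for a law without a density.

## 3 METHODOLOGY

### 3.1 Transported Gaussian Model with Shared Covariance

Each population $\theta$ is one class. The model consists of a smooth diffeomorphism $T$ of $\mathbb R^m$ and a measurable map $\mu:\Omega\to\mathbb R^m$, both allowed to depend on $n$. It approximates the law of $T(X_n)$ by

$$Q_\theta=\mathcal N(\mu(\theta),I/n).$$

Any other shared covariance reduces to $I/n$ after composing $T$ with a linear map.

### 3.2 Objectives

**Risks.** Put $e(\theta)=\mathrm{TV}(T_\#P_{n,\theta},Q_\theta)$. We study

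$$\mathcal D_{n,p}=\inf_{T,\mu}\int e^p\,d\Pi,\qquad \mathcal K_n=\inf_{T,\mu}\int \mathrm{KL}(T_\#P_{n,\theta}\,\|\,Q_\theta)\,\Pi(d\theta).$$

The second quantity is the optimal excess class-conditional negative log-likelihood.

**Randomized equivalences.** More generally, let $M$ and $M'$ be Markov kernels on $\mathbb R^m$, and put

$$e(\theta)=\max\{\mathrm{TV}(MP_{n,\theta},Q_\theta),\ \mathrm{TV}(P_{n,\theta},M'Q_\theta)\}.\tag{5}$$

This includes every Borel injection $T$, with $M'$ a Borel left inverse. Minimizing $\sup_\theta e(\theta)$ over the kernels gives the Le Cam distance between the two families.

### 3.3 Interrupted Normal Coordinates

Our construction cuts space into cells of width $r$. It maps each cell by normal coordinates and moves the images apart. By (3), the covariance error inside a cell has order $|R|r^2$. An observation leaves the cell of its parameter with average probability of order $1/(r\sqrt n)$. The average error is therefore at most of order

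$$|R|r^2+\frac1{r\sqrt n}.$$

The best width is $r\asymp|R|^{-1/3}n^{-1/6}$, which gives error $(|R|/n)^{1/3}$. The main work is to prove that no other map does better.

### 3.4 Theoretical Analysis

All three theorems concern an arbitrary regular family.

**Theorem 3.1 (Cube-root law).** *Let $1\le p<\infty$ and $\gamma=p/(2p+1)$. There are constants $c_1,c_2>0$, depending only on $m$ and $p$, such that*

$$c_1\int|R|^{\gamma}d\Pi\ \le\ \liminf_{n\to\infty}n^{\gamma}\mathcal D_{n,p}\ \le\ \limsup_{n\to\infty}n^{\gamma}\mathcal D_{n,p}\ \le\ c_2\int|R|^{\gamma}d\Pi .\tag{6}$$

*The lower bound also holds for the infimum over all randomized equivalences (5).*

The construction fails for the few parameters that lie close to a cut. Some failure of this kind is unavoidable.

**Theorem 3.2 (No uniform stabilization).** *If $R\not\equiv0$ on $\Omega$, there is $c>0$ such that, for all large $n$, every $\mu$ and every randomized equivalence satisfy $\operatorname{ess\,sup}_\theta e(\theta)\ge c$.*

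The likelihood penalizes the squared distance by which an observation is displaced, so it treats cuts very differently from total variation. For $f\in W^{1,2}(\Omega;\mathbb R^m)$, put $A_f=Df\,V\,Df^\top$ and

$$\mathcal E(f)=\frac12\int\big(\operatorname{tr}A_f-m-\log\det V\big)\,d\Pi+H(\Pi)-H(f_\#\Pi).\tag{7}$$

For a diffeomorphism $f$, this is the neo-Hookean energy $\frac12\int(\operatorname{tr}A_f-m-\log\det A_f)\,d\Pi$.

**Theorem 3.3 (Likelihood limit).** *The energy $\mathcal E$ attains its minimum, and*

$$\lim_{n\to\infty}\mathcal K_n=\min_{f\in W^{1,2}(\Omega;\mathbb R^m)}\mathcal E(f).\tag{8}$$

*The minimum is positive if $R\not\equiv0$ on $\Omega$. If $(T_n,\mu_n)$ has risk $\mathcal K_n+o(1)$, then the class means $\theta\mapsto\mathbb E_\theta T_n(X_n)$ are, after centering, relatively compact in $L^2(\Omega)$. All their limit points minimize $\mathcal E$.*

Appendix A discusses related work, and Appendix B contains the proofs.

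## 4 APPLICATION TO CORRELATION MATRICES

Let $\widehat C_n$ be the sample correlation matrix of $n$ independent centered Gaussian vectors with correlation matrix $C$. Its law does not depend on their marginal variances.

**Corollary 4.1 (Optimal Fisher transformations).** *Let $d\ge3$, $\theta=\phi(C)$ and $X_n=\phi(\widehat C_n)$. For every $\Omega$ and $\Pi$ as in Section 2:*

1. *the optimal average total variation error satisfies $\mathcal D_{n,1}\asymp n^{-1/3}$;*
2. *the optimal worst-case error is bounded away from zero;*
3. *$\mathcal K_n$ converges to the positive constant (8).*

For $d=2$, the asymptotic variance in off-log coordinates is constant, and Fisher's transformation succeeds uniformly on compact sets. From $d=3$ onward, a shared-covariance model can still be correct asymptotically in average total variation. Its likelihood gap persists, however flexible the transport is.

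## 5 CONCLUSION

Curvature does not prevent variance stabilization on average once the transformation may depend on the sample size. It determines the rate, which is $n^{-1/3}$ in total variation. It does prevent stabilization in the worst case and in likelihood.

These results concern fixed dimension, a shared covariance and unrestricted transports. We have not determined the sharp constant in (6), its growth with $d$, or the network size needed to realize the construction.

## A RELATED WORK

**Stabilizing transformations.** The closest statistical predecessor is Holland (1973), who showed that a fixed covariance-stabilizing map need not exist. Efron (1982) studied shared transformations to normality in one dimension. Gaussian approximation of experiments is a central topic of Le Cam (1986). Known variance-stabilized approximations use scalar transformations (Grama & Nussbaum, 1998) or extra dimensions, as the square-root map does for the multinomial (Carter, 2002). We keep the dimension equal to $m$, as a normalizing flow does, and the lower bounds depend on this. We know of no earlier determination of the optimal error for a curved family.

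**Correlation geometry.** The information metric of the sample correlation matrix is a multiple of the quotient-affine metric of David & Gu (2019); see Kuketayev (2026) and Archakov & Hansen (2026b). Its curvature was computed by Thanwerdas & Pennec (2021). Appendix B.7 rederives the facts we need.

**Elasticity and cartography.** Cutting a map to reduce its distortion is the principle behind interrupted map projections. Milnor (1969) studied optimal distortion without cuts. In non-Euclidean elasticity, curvature forces positive energy (Lewicka & Pakzad, 2011), and the optimal strain on a ball of radius $r$ has order $|R|r^2$ (Maor & Shachar, 2019). These results build on the rigidity theorem of Friesecke et al. (2002), which has a qualitative counterpart with fracture (Chambolle et al., 2007). Our maps are only measurable, so we prove the required estimate directly. Its averaging over segments is in the spirit of Cheeger & Colding (1996).

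## B PROOFS OF FORMAL RESULTS

### B.1 Upper bound in Theorem 3.1

*Proof.* Fix $\delta>0$. Cover $\Omega$ by the cubes $K_j$ of a fixed fine grid that meet it. Choose the grid so that, on $K_j$, the metric $g$ is within a factor $2$ of a constant metric $g_j$. Put $\kappa_j=\delta+\max_{K_j}|R|$ and $r_j=(\kappa_j^p\sqrt n)^{-1/(2p+1)}$. Then

$$(\kappa_jr_j^2)^p=\frac1{r_j\sqrt n}=(\kappa_j/n)^\gamma.\tag{9}$$

Intersect the interior of $K_j$ with a grid of open $g_j$-cubes of side $r_j$. This gives finitely many disjoint open convex cells. In each cell, let $S$ be the compact set of points at $g_j$-distance at least $n^{-1/2}$ from its boundary. Enclose $S$ in a smoothly embedded closed ball inside the cell.

Let $\chi$ be a positively oriented normal chart centered in the cell. Translate these charts so that the balls have disjoint images. By the disc theorem (Hirsch, 1976, Chapter 8), two orientation-preserving embeddings of a finite disjoint union of closed $m$-balls in $\mathbb R^m$, $m\ge2$, differ by a diffeomorphism of $\mathbb R^m$. Hence one smooth diffeomorphism $T$ agrees with each $\chi$ on its set $S$. Take $\mu=T$.

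Fix $\theta\in S\cap\Omega$, and write

$$N=\mathcal N(\theta,V(\theta)/n),\qquad N'=\mathcal N(\chi(\theta),A_\chi(\theta)/n).$$

The charts extend to balls of fixed radius, on which $D\chi$, $(D\chi)^{-1}$ and $D^2\chi$ are uniformly bounded. On the image of $B(\theta,n^{-1/2}\log n)$, Taylor expansion shows that the densities of $\chi_\#N$ and $N'$ have ratio $1+O(n^{-1/2}\log^3n)$. The $N$-mass outside that ball is $o(n^{-1})$. Therefore

$$\mathrm{TV}(T_\#N,N')\le N(S^c)+O(n^{-1/2}\log^3n).$$

By (3),

$$\mathrm{TV}(N',Q_\theta)\lesssim\|A_\chi(\theta)-I\|\lesssim\kappa_jr_j^2+O(r_j^3).$$

Let $t(\theta)$ be the $g_j$-distance from $\theta$ to the boundary of its cell. A Gaussian tail bound gives $N(S^c)\lesssim e^{-cnt(\theta)^2}$, with $c>0$ depending only on $m$. If $\theta\notin S$, then $e(\theta)\le1\lesssim e^{-cnt(\theta)^2}$ directly. Summing over the faces of the cells gives

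$$\int_{K_j}e^{-cnt(\theta)^2}d\theta\lesssim\frac{|K_j|}{r_j\sqrt n}+O(n^{-1/2}).$$

Since $\eta_n^p=o(n^{-\gamma})$ and $\gamma<1/2$, these estimates and (9) yield

$$\limsup_n n^\gamma\mathcal D_{n,p}\lesssim\sum_j\kappa_j^\gamma\,|K_j|\sup_{K_j\cap\Omega}w .$$

Let $\delta$ and the mesh tend to zero. □

### B.2 Detecting curvature from finitely many distances

For a symmetric array $D=(D_{ij})_{0\le i,j\le m+1}$ with zero diagonal, put

$$\Gamma(D)=\det\big[\tfrac12(D_{0i}+D_{0j}-D_{ij})\big]_{i,j=1}^{m+1}.$$

This is the Gram form of the Cayley–Menger determinant. It vanishes on the squared distances of any $m+2$ points of $\mathbb R^m$.

Let $\xi=(\xi_0,\dots,\xi_{m+1})$ be such points, and let $R$ be an algebraic curvature tensor. Define $J_R(\xi)$ as the derivative of $\Gamma$ at $(|\xi_i-\xi_j|^2)_{ij}$ in the direction $(R(\xi_i,\xi_j,\xi_j,\xi_i))_{ij}$.

**Lemma B.1 (Curvature test).** *There is $c_0=c_0(m)>0$ such that, for independent uniform points $\xi_i$ of the unit ball, $\mathbb P(|J_R(\xi)|\ge c_0|R|)\ge c_0$.*

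*Proof.* Suppose the points affinely span $\mathbb R^m$. Let $\lambda\ne0$ satisfy $\sum\lambda_i=0$ and $\sum\lambda_i\xi_i=0$. The Gram matrix has rank $m$, and its adjugate is a positive multiple of $(\lambda_i\lambda_j)_{i,j\ge1}$. Thus $J_R(\xi)$ is a negative multiple of

$$\sum_{i,j=0}^{m+1}\lambda_i\lambda_jR(\xi_i,\xi_j,\xi_j,\xi_i).$$

If $R\ne0$, choose $u,v$ with $R(u,v,v,u)\ne0$. Take the points $u,-u,v,-v$, followed by $m-2$ vectors that complete $u,v$ to a basis. Then $\lambda=(1,1,-1,-1,0,\dots,0)$, and the sum equals $-8R(u,v,v,u)\neq0$.

Hence $R\mapsto J_R$ is an injective linear map from a finite-dimensional space into the polynomials. Equivalence of norms gives $\mathbb EJ_R^2\gtrsim|R|^2$, and $|J_R|\lesssim|R|$ on the unit ball. These two bounds imply the claim. □

### B.3 The local lower bound

Let $\Phi$ be the standard normal distribution function, and put $F(t)=2\Phi(t/2)-1$. This is the total variation distance between unit-covariance Gaussians whose means are $t$ apart. Markov kernels contract total variation, so every randomized equivalence satisfies

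$$\big|\mathrm{TV}(P_{n,\theta},P_{n,\theta'})-F(\sqrt n\,|\mu(\theta)-\mu(\theta')|)\big|\le e(\theta)+e(\theta').\tag{10}$$

We use no other property of the kernels. Put $\tau_n=\eta_n+n^{-1/2}$.

**Proposition B.2 (Cut or distort).** *There are $c=c(m,p)>0$ and constants $r_0,n_0$, depending on the family, with the following property. Let $n\ge n_0$ and $10n^{-1/2}\le r\le r_0$. Let $B\subset\Omega$ be a geodesic ball with center $\theta_0$ and radius $6r$. If measurable maps $e\in[0,1]$ and $\mu$ satisfy (10), then*

$$\operatorname{avg}_Be^p\ge\frac{c}{r\sqrt n}\qquad\text{or}\qquad\operatorname{avg}_Be\ge c|R(\theta_0)|r^2-O(r^3+\tau_n).\tag{11}$$

*The averages are with respect to $\mathrm{vol}_g$. The second inequality holds whenever $e\le c$ almost everywhere on $B$.*

*Proof.* **Step 0: Rescaling.** Put $L=r\sqrt n\ge10$. For $x$ in the Euclidean ball $B_{6L}$, define

$$\theta(x)=\exp_{\theta_0}(x/\sqrt n),\qquad f(x)=\sqrt n\,\mu(\theta(x)).$$

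Let $G(x)$ be the matrix of the metric $ng$ in these coordinates. For small $r_0$, its eigenvalues lie in $[0.99,1.01]$, and $\|DG\|=O(n^{-1/2})$.

Set $\tilde e(x)=e(\theta(x))+M_0\tau_n$, where $M_0$ is a sufficiently large constant depending on the family. We claim that

$$\big|F(|f(x)-f(y)|)-F(|x-y|_{G(k)})\big|\le\tilde e(x)+\tilde e(y)\quad\text{if }x,y\in B(k,10)\subset B_{6L},\tag{12}$$

$$F(|f(x)-f(y)|)\ge F(2/3)-\tilde e(x)-\tilde e(y)\quad\text{if }|x-y|\ge3/4.\tag{13}$$

For (12), use (1) to replace both laws in (10) by Gaussians with covariance $V(\theta(k))/n$, and linearize $\theta(\cdot)$ at $k$. The total error is $O(\tau_n)$. For (13), use the covariance $V(\theta_0)/n$ instead. The distance between the two laws is then $F((1+O(r))|x-y|)+O(r+\eta_n)$. This exceeds $F(2/3)$ for small $r_0$ and large $n_0$.

For each point $k$ of the lattice $m^{-1/2}\mathbb Z^m$ in $B_{5L}$, let $a_k$ be the Lebesgue average of $\tilde e$ over $B(k,10)$. Call $k$ *good* if $a_k\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(m)$ is small enough for the steps below. Let $\beta$ be the number of bad points.

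We may assume $M_0\tau_n\le\varepsilon_0/2$. Then the average of $e$ exceeds $\varepsilon_0/2$ on the ball around each bad point. Jensen's inequality and bounded overlap give

$$\beta\lesssim L^m\operatorname{avg}_Be^p,\qquad\text{and}\qquad\beta=0\ \text{ if }e\le\varepsilon_0/2\text{ a.e.}\tag{14}$$

It therefore suffices to prove the second inequality of (11) when $\beta L^{1-m}$ is smaller than a dimensional constant.

**Step 1: Local rigid motions.** Let $k$ be good, and write $G=G(k)$. By Markov's inequality, every ball of radius $1/(10m)$ in $B(k,10)$ contains a point with $\tilde e\lesssim a_k$. Call such points *anchors*.

The inverse of $F$ is Lipschitz on $[0,F(30)]$, and the $G$-distances in (12) are at most $21$. Hence there is an absolute constant $\varepsilon_1>0$ such that

$$|f(x)-f(y)|^2=|x-y|_G^2+O_m(\tilde e(x)+\tilde e(y))\tag{15}$$

for all $x,y\in B(k,10)$ with $\tilde e(x),\tilde e(y)\le\varepsilon_1$. Anchors satisfy this bound when $\varepsilon_0$ is small.

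Choose anchors $y_0,\dots,y_m$ within $1/(10m)$ of $k$ and of its translates by the standard basis vectors. Let $Y$ and $Z$ be the matrices with columns $y_i-y_0$ and $f(y_i)-f(y_0)$. Then $\|Y-I\|\le1/5$. Polarizing (15) gives $Z^\top Z=Y^\top GY+O_m(a_k)$. By polar decomposition, there is an orthogonal matrix $O$ with $Z=OG^{1/2}Y+O_m(a_k)$. Define

$$\Lambda_k(y)=f(y_0)+OG^{1/2}(y-y_0).$$

For $y\in B(k,10)$ with $\tilde e(y)\le\varepsilon_1$, polarization also gives

$$Z^\top(f(y)-f(y_0))=Y^\top G(y-y_0)+O_m(a_k+\tilde e(y)).$$

Since $Z$ is square with bounded inverse,

$$|f(y)-\Lambda_k(y)|\lesssim a_k+\tilde e(y).\tag{16}$$

If $k'$ is also good and $|k-k'|\le3$, apply (16) for both $k$ and $k'$ at $y_0,\dots,y_m$. An affine map is controlled by its values at these points, so

$$\|\Lambda_k-\Lambda_{k'}\|_{C^1(B(k,10))}\lesssim a_k+a_{k'}.\tag{17}$$

**Step 2: A smooth injective replacement.** Let $U$ be the open set of points of $B_{4L}$ at distance greater than $4$ from every bad point. Every point is within $1/2$ of the lattice. Thus there is a smooth partition of unity $(\psi_k)$, consisting of translates of one function, with $\psi_k$ supported in $B(k,1)$.

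Define $\tilde f=\sum_k\psi_k\Lambda_k$ on the $1$-neighborhood of $U$. For $x\in U$, put $a(x)=\sum_{|k-x|\le2}a_k$. Then

$$a(x)\lesssim\varepsilon_0,\qquad\int_Ua\lesssim L^m\bar e,\qquad\text{where }\bar e=\operatorname{avg}_{B_{6L}}\tilde e.$$

If $k$ is a lattice point nearest to $x\in U$, then (17) gives $\|\tilde f-\Lambda_k\|_{C^1(B(x,1))}\lesssim a(x)$. Also $\|G(x)-G(k)\|\le M_0\tau_n\le a(x)$. Consequently,

$$\big||D\tilde f(x)v|-|v|_{G(x)}\big|\lesssim a(x)|v|.\tag{18}$$

For small $\varepsilon_0$, the singular values of $D\tilde f$ lie in $[0.9,1.1]$ on each ball $B(x,1)$ with $x\in U$. The map $\tilde f$ is injective on each such ball, because its derivative there is close to the constant matrix $D\Lambda_k$.

It is also injective on all of $U$. Suppose $\tilde f(x)=\tilde f(x')$, and choose anchors $y,y'$ within $1/10$ of $x,x'$. By (16) and the $C^1$ estimate, $|f(y)-f(y')|\le1/2$. For small $\varepsilon_0$, inequality (13) forces $|y-y'|<3/4$. Thus $|x-x'|<1$, and so $x=x'$.

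**Step 3: Most long distances are nearly preserved.** We first record an averaging estimate. Let $z,z'$ be independent, with sub-probability densities $\lesssim L^{-m}$. For every $t\in[0,1]$, the point $(1-t)z+tz'$ has density $\lesssim L^{-m}$, since one coefficient is at least $1/2$. Hence, for Borel $\psi\ge0$,

$$\mathbb E\Big[\mathbf 1_{|z-z'|\le3L}\int_{[z,z']}\psi\,ds\Big]\lesssim L^{1-m}\int\psi .\tag{19}$$

Let $S^+$ denote the $1$-neighborhood of a set $S$. A segment that meets $S$ either lies in $S^+$ or has length at least $1$ inside $S^+$. Therefore

$$\mathbb P\big(|z-z'|\le3L,\ [z,z']\cap S\ne\emptyset\big)\lesssim L^{1-m}|S^+|.\tag{20}$$

Now let $x,y$ be independent and uniform on $B_L$. By (20), the segment $[x,y]$ lies in $U$ except with probability $\lesssim\beta L^{1-m}$. When it does, $|\tilde f(x)-\tilde f(y)|\le2.2L$.

The estimates (19) and (20) also apply to $\tilde f(x)$ and $\tilde f(y)$, restricted to $x,y\in U$. Indeed, injectivity and (18) bound their densities.

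Put $\Sigma=\partial U\cap B_{4L}$. Every point of $\Sigma$ is at distance $4$ from a bad point. Thus $\Sigma$ is a union of $O_m(\beta)$ sets of diameter at most $1/2$, each with image of diameter at most $1$. It follows that $|\tilde f(\Sigma)^+|\lesssim\beta$. Define the event

$$E=\big\{[x,y]\subset U,\ \ [\tilde f(x),\tilde f(y)]\cap\tilde f(\Sigma)=\emptyset\big\}.$$

We have shown that $\mathbb P(E^c)\lesssim\beta L^{1-m}$.

On $E$, lift the image segment through the local diffeomorphism $\tilde f|_U$, starting at $x$. The lift has length at most $2.2L/0.9<2.5L$, so it stays in $B_{3.5L}$. It has a limit at the end of its maximal interval. This limit is not in $\Sigma$, so it is in $U$. The whole segment therefore lifts, and by injectivity the lift ends at $y$.

Integrate (18) along $[x,y]$ and along this lift. With

$$I_1=\int_{[x,y]}a\,ds,\qquad I_2=\int_{[\tilde f(x),\tilde f(y)]}a\circ(\tilde f|_U)^{-1}\,ds,$$

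we obtain

$$d_{ng}(x,y)-O_m(I_2)\le|\tilde f(x)-\tilde f(y)|\le\operatorname{length}_G[x,y]+O_m(I_1).\tag{21}$$

All terms are $O_m(L)$. By (19), $\mathbb E[\mathbf 1_E(I_1+I_2)]\lesssim L\bar e$.

Write $R=R(\theta_0)$ and

$$D(x,y)=|x-y|^2-\frac1{3n}R(x,y,y,x).$$

By (4), $d_{ng}(x,y)^2=D(x,y)+O(r^3L^2)$. For $z\in[x,y]$, the symmetries of $R$ give $R(z,y-x,y-x,z)=R(x,y,y,x)$. Thus (3) shows that the squared $G$-length of $[x,y]$ is at most $D(x,y)+O(r^3L^2)$. Inequality (21) now gives

$$\mathbb E\Big[\mathbf 1_E\,\big||\tilde f(x)-\tilde f(y)|^2-D(x,y)\big|\Big]\lesssim L^2\big(\bar e+O(r^3)\big).\tag{22}$$

**Step 4: Applying the curvature test.** Take $\xi_0,\dots,\xi_{m+1}$ as in Lemma B.1. Suppose $\beta L^{1-m}$ is small enough. By (22), Markov's inequality and a union bound, with probability greater than $1-c_0$ all the points $L\xi_i$ lie in $U$ and all pairs satisfy

$$L^{-2}|\tilde f(L\xi_i)-\tilde f(L\xi_j)|^2=|\xi_i-\xi_j|^2-\frac{r^2}3R(\xi_i,\xi_j,\xi_j,\xi_i)+O_m(\bar e)+O(r^3).$$

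By Lemma B.1, some such configuration also has $|J_R(\xi)|\ge c_0|R|$. The polynomial $\Gamma$ vanishes on the left-hand array and on $(|\xi_i-\xi_j|^2)_{ij}$. Expanding it gives

$$0=-\frac{r^2}3J_R(\xi)+O_m(\bar e)+O(r^3).$$

Hence $|R|r^2\lesssim\bar e+O(r^3)$, which is the second inequality of (11). □

### B.4 Lower bounds in Theorems 3.1 and 3.2

*Proof.* We may assume $R\not\equiv0$. Choose finitely many disjoint closed cubes $K_j\subset\Omega\cap\{R\ne0\}$ that carry at least half of $\int|R|^\gamma d\Pi$. Take them so small that $|R|$ and $d\Pi/d\mathrm{vol}_g$ vary by at most a factor $2$ on each.

Put $\kappa_j=\min_{K_j}|R|$, and define $r_j$ by (9). Then $r_j\to0$ and $r_j\sqrt n\to\infty$. By (1), we also have $r_j^3+\tau_n=o(r_j^2)$.

For large $n$, Proposition B.2 and Jensen's inequality give $\operatorname{avg}_Be^p\gtrsim(\kappa_j/n)^\gamma$ on every geodesic ball $B\subset K_j$ of radius $6r_j$. A maximal disjoint family of these balls fills a fraction $\gtrsim1$ of $K_j$, because the doubled balls cover all but a thin boundary layer. Thus

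$$\int e^p\,d\Pi\gtrsim n^{-\gamma}\sum_j\kappa_j^\gamma\,\Pi(K_j)\gtrsim n^{-\gamma}\int|R|^\gamma d\Pi .$$

This completes the proof of Theorem 3.1.

For Theorem 3.2, choose $\theta_0$ with $R(\theta_0)\ne0$. Fix $r$ so small that $B\subset\Omega$ and the last expression in (11) exceeds $c|R(\theta_0)|r^2/2$ for large $n$. The final assertion of Proposition B.2 gives

$$\operatorname{ess\,sup}e\ge\min\{c,\ c|R(\theta_0)|r^2/2\}.\qquad\square$$

### B.5 The limit in Theorem 3.3

We use the following two published results. Both hold for $m\ge2$.

**(F1) Nonlocal compactness** (Bourgain et al., 2001; Ponce, 2004, Theorems 1.1 and 1.2). Let $\epsilon_n\to0$, and let $u_n\in L^2(\Omega)$ have mean zero. Suppose that

$$\epsilon_n^{-m-2}\iint_{\theta,\theta'\in\Omega,\ |\theta-\theta'|\le\epsilon_n}|u_n(\theta)-u_n(\theta')|^2\,d\theta\,d\theta'$$

is bounded. Then $(u_n)$ is relatively compact in $L^2(\Omega)$, and its limit points lie in $W^{1,2}(\Omega)$.

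**(F2) Density of diffeomorphisms.** Let $P$ and $Q$ have smooth positive probability densities on $\mathbb R^m$. Every coupling of $P$ and $Q$ is a weak limit of couplings $(\mathrm{Id},T)_\#P$, where $T$ is a smooth diffeomorphism with $T_\#P=Q$. For Lebesgue measure on a cube, this is due to Brenier & Gangbo (2003). By Greene & Shiohama (1979), both $P$ and $Q$ are images of Lebesgue measure on the open cube under diffeomorphisms, which gives the stated form.

*Proof.* **Step 1: An exact identity.** Let $\theta\sim\Pi$ and $Z=T(X_n)$, with $Z$ and $\mu(\theta)$ square integrable. Mutual information is invariant under bijections, so $H(Z\mid\theta)=H(Z)-I(\theta;X_n)$. The Kullback–Leibler risk therefore equals

$$\frac n2\,\mathbb E|Z-\mu(\theta)|^2-H(Z)+\zeta_n,\qquad\zeta_n=I(\theta;X_n)+\frac m2\log\frac{2\pi}n.\tag{23}$$

By (1), the marginal density of $X_n$ converges in $L^1$ to $w\mathbf 1_\Omega$. By (2), it is $O(e^{-b\sqrt n\operatorname{dist}(x,\Omega)/2})$. Since $|t\log t|=O(\sqrt t)$ for bounded $t$, dominated convergence gives $H(X_n)\to H(\Pi)$. The same argument shows that the entropy of $p_{n,\theta}$ converges boundedly to that of $\mathcal N(0,V(\theta))$. Hence

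$$\zeta_n\to H(\Pi)-\frac12\int\log\det V\,d\Pi-\frac m2 .\tag{24}$$

**Step 2: Upper limit.** Let $\mathcal E(f)<\infty$, and extend $f$ to an element of $W^{1,2}(\mathbb R^m;\mathbb R^m)$. The inequality $\|f(\cdot+u)-f\|_2\le|u|\|Df\|_2$ and (2) give

$$n\,\mathbb E|f(X_n)-f(\theta)|^2=O(\|Df\|_2^2).$$

For smooth compactly supported $f$, the left side converges to $\int\operatorname{tr}A_f\,d\Pi$, by Taylor expansion, (1) and (2). The displayed bound extends this convergence to all $f\in W^{1,2}$ by density.

Let $Z_n'=f(X_n)+\xi/n$, where $\xi$ is an independent standard Gaussian vector. We claim that

$$\liminf_nH(Z_n')\ge H(f_\#\Pi).\tag{25}$$

Let $q$ be the density of $f_\#\Pi$. It satisfies $\int q|\log q|<\infty$. Conditionally on $X_n\in\Omega$, the density of $X_n$ relative to $\Pi$ is bounded and tends to $1$ in $L^1(\Pi)$. The conditional density of $f(X_n)$ is therefore $\rho_nq$, where $\rho_n$ is bounded and tends to $1$ in $L^1(q)$. Its entropy converges to $H(f_\#\Pi)$, and adding independent noise does not decrease entropy.

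The event $X_n\notin\Omega$ has probability $O(n^{-1/2})$. On it, the conditional entropy of $Z_n'$ is at least $H(\xi/n)=-O(\log n)$. Concavity of entropy now proves (25).

Both $X_n$ and $Z_n'$ have smooth positive densities. By (F2), there is a smooth diffeomorphism $T_n$ such that $T_n(X_n)$ has the law of $Z_n'$ and

$$\mathbb E|T_n(X_n)-f(X_n)|^2\le2m/n^2.$$

Here the quadratic cost passes to the weak limit because both marginals are fixed: approximate $f$ and the identity, in the respective $L^2$ spaces, by bounded continuous maps.

Take $\mu=f$ in (23). Together with (24) and (25), this gives $\limsup_n\mathcal K_n\le\mathcal E(f)$. The identity map has finite energy, so

$$\limsup_n\mathcal K_n\le\inf\mathcal E<\infty.\tag{26}$$

**Step 3: Compactness.** Let $(T_n,\mu_n)$ have bounded risk, and put $Z_n=T_n(X_n)$. Talagrand's (1996) inequality states that $W_2^2(P,\mathcal N(\mu,I/n))\le\frac2n\mathrm{KL}(P\|\mathcal N(\mu,I/n))$. It shows that $n\,\mathbb E|Z_n-\mu_n(\theta)|^2$ is bounded.

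Replacing $\mu_n(\theta)$ by $\mathbb E_\theta Z_n$ does not increase the risk, so we make this replacement. Put $s_n(\theta)=\mathbb E_\theta|Z_n-\mu_n(\theta)|^2$.

Take $\epsilon_n=b'/\sqrt n$, with $b'>0$ small. For large $n$, (1) gives $\mathrm{TV}(P_{n,\theta},P_{n,\theta'})\le1/2$ whenever $|\theta-\theta'|\le\epsilon_n$. The minimum of these two laws thus has mass at least $1/2$. Integrating the squared triangle inequality against it gives

$$|\mu_n(\theta)-\mu_n(\theta')|^2\le4\big(s_n(\theta)+s_n(\theta')\big).$$

A finite cover of $\Omega$ shows that $\mu_n\in L^2(\Omega)$. Since $\int s_n=O(1/n)$, the hypothesis of (F1) holds. Translate $T_n$ so that $\mu_n$ has mean zero. Along a subsequence, $\mu_n\to f$ in $L^2(\Omega)$, with $f\in W^{1,2}$.

It follows that $\mathbb E|Z_n-f(\theta)|^2\to0$. Lower semicontinuity of relative entropy with respect to the standard Gaussian then gives

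$$\limsup_nH(Z_n)\le H(f_\#\Pi).\tag{27}$$

**Step 4: Lower limit.** We use a two-point form of the Cramér–Rao inequality. Fix a coordinate $i$, a number $t\in(0,1)$, and a smooth compactly supported vector field $v$ on $\Omega$ with $|v|_g\le1$. Put

$$\theta'=\theta+tv(\theta)/\sqrt n,\qquad\Delta_n=\mu_n^i(\theta')-\mu_n^i(\theta),\qquad\sigma_n^2(\theta)=\operatorname{Var}_\theta Z_n^i.$$

Let $\varrho,\varrho'$ be the densities of $P_{n,\theta},P_{n,\theta'}$. By (1), uniformly in $\theta$,

$$\int(\sqrt{\varrho'}-\sqrt\varrho)^2\le2(1-e^{-t^2/8})+o(1)\le t^2/4+o(1).$$

Let $z_0$ be the midpoint of $\mu_n^i(\theta)$ and $\mu_n^i(\theta')$. Then $\Delta_n=\int(T_n^i-z_0)(\varrho'-\varrho)$, and Cauchy–Schwarz gives

$$\Delta_n^2\le\big(t^2/2+o(1)\big)\big(\sigma_n^2(\theta)+\sigma_n^2(\theta')+\Delta_n^2/2\big).$$

For large $n$, the map $\theta\mapsto\theta'$ is a diffeomorphism of $\Omega$ that changes $\Pi$ by a factor $1+o(1)$. Hence

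$$\int(\sqrt n\,\Delta_n/t)^2\,d\Pi\le\frac{1+o(1)}{1-t^2/4}\;n\int\sigma_n^2\,d\Pi .$$

Since $\mu_n\to f$ in $L^2$, the quotients $\sqrt n\,\Delta_n/t$ converge in distributions to $v\cdot\nabla f^i$. They are bounded in $L^2$, so they also converge weakly. Weak lower semicontinuity, followed by $t\to0$, yields

$$\int(v\cdot\nabla f^i)^2\,d\Pi\le\liminf_n n\int\sigma_n^2\,d\Pi.$$

The supremum of the left side over $v$ is $\int(\nabla f^i)^\top V\nabla f^i\,d\Pi$. Sum over $i$, and use (23), (24) and (27). The lower limit of the risks along the subsequence is at least $\mathcal E(f)$.

Apply Steps 3 and 4 to any subsequence of near-minimizers. With (26), this proves (8), the existence of a minimizer, and the assertion about limit points. □

### B.6 Positivity in Theorem 3.3

*Proof.* Let $\mathcal E(f)<\infty$, and let $q$ be the density of $f_\#\Pi$. After removal of a null set, $\Omega$ is a countable union of sets on which $f$ is Lipschitz. The area formula then gives $\det Df\ne0$ almost everywhere and

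$$q(z)=\sum_{\theta\in f^{-1}(z)}\frac{w(\theta)}{|\det Df(\theta)|}\quad\text{for almost every }z.$$

Rewrite (7) as

$$\mathcal E(f)=\int\Big[\tfrac12\big(\operatorname{tr}A_f-m-\log\det A_f\big)+\log\frac{q(f)\,|\det Df|}{w}\Big]d\Pi .$$

Both terms in the brackets are nonnegative. If $\mathcal E(f)=0$, then $Df^\top Df=g$ almost everywhere, and $f$ is injective outside a null set. Thus $f$ has a representative that is locally $1$-Lipschitz for $d_g$ and satisfies $|f(S)|=\mathrm{vol}_g(S)$ for all Borel $S$.

We finish with a standard Lipschitz–volume rigidity argument (compare Burago & Ivanov, 2010). Let $x,y$ be near a point $\theta_0\in\Omega$, and put $s=d_g(x,y)/2$. The open geodesic balls of radius $s$ about $x$ and $y$ are disjoint. The image of their union has volume $2|B_s|(1+O(s^2))$ and lies in $B(f(x),s)\cup B(f(y),s)$. These Euclidean balls can therefore overlap only in a fraction $O(s^2)$ of their volume. It follows that

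$$(1-o(1))\,d_g(x,y)\le|f(x)-f(y)|\le d_g(x,y),$$

locally uniformly as $s\to0$.

Hence $f$ is locally injective, and it is open by invariance of domain. Both $f$ and its local inverse preserve lengths of curves, so $f$ preserves distances near $\theta_0$. The determinant $\Gamma$ therefore vanishes on the squared geodesic distances of all configurations near $\theta_0$. By (4), $J_{R(\theta_0)}\equiv0$, and Lemma B.1 gives $R(\theta_0)=0$.

Thus $\mathcal E(f)=0$ forces $R\equiv0$ on $\Omega$. Since the minimum is attained, it is positive whenever $R\not\equiv0$. □

### B.7 Regularity and curvature of the correlation model

*Proof of Corollary 4.1.* It suffices to check that the family is regular and curved on $\Omega$.

**Regularity.** Take the population covariance to be $C$, which ranges over the compact set $\phi^{-1}(\overline\Omega)$. Let $W$ be the sample covariance matrix. Use the global coordinates $y=(v,h)$, where $v_i=\log W_{ii}$ and $h=\phi(\operatorname{Corr}W)$. The point $W=C$ corresponds to $y_0=(0,\theta)$.

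By the Wishart formula, the density of $y$ is proportional to

$$j(y)\,e^{-n\ell/2},\qquad\ell=\sum_i(\lambda_i-1-\log\lambda_i).$$

Here $\lambda_i$ are the eigenvalues of $C^{-1}W$. The function $j$ is the smooth positive density of $(\det W)^{-(d+1)/2}dW$ in the coordinates $y$.

Put $s=(\sum_i\log^2\lambda_i)^{1/2}$. Uniformly in $\theta$, for some $c>0$,

$$\ell\ge c\min(s^2,s),\qquad|y-y_0|=O(s),\qquad j(y)\le e^{O(1+s)}.$$

The first bound is elementary, and the other two follow from smoothness when $s\le1$. When $s\ge1$, the eigenvalues of $W$, of its diagonal and of $\operatorname{Corr}W$ all lie between $e^{-O(s)}$ and $e^{O(s)}$. This gives the second bound. For the third, let $\mathbf c$ list the independent entries of $\operatorname{Corr}W$. Then $dW=e^{(d+1)\sum_iv_i/2}\,dv\,d\mathbf c$ and $\|D_h\mathbf c\|\le d$ (Anonymous, 2027, Theorems 3.3 and B.2).

Let $u=\sqrt n(y-y_0)$. For large $n$, these bounds give $j(y)e^{-n\ell/2}/j(y_0)=O(e^{-c'|u|})$ for some $c'>0$. For $|u|\le\log^2n$, Taylor expansion gives

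$$\frac{j(y)e^{-n\ell/2}}{j(y_0)}=e^{-u^\top\mathcal Iu/2}\big(1+O(n^{-1/2}\log^6n)\big).$$

Here $\mathcal I$ is the matrix of the Fisher metric $\frac12\operatorname{tr}\big((W^{-1}dW)^2\big)$ at $y_0$. Normalizing and integrating out $v$ proves (2), and proves (1) with $\eta_n=O(n^{-1/2}\log^6n)$. The matrix $V$ is the $h$-block of $\mathcal I^{-1}$.

For fixed $n\ge d$, the joint density and its derivatives in $(\theta,h)$ decay at least exponentially in $|v|$, locally uniformly. The marginal density is therefore smooth and positive.

**Curvature.** The metric $g=V^{-1}$ is a Schur complement of $\mathcal I$. It is thus the quotient of the Fisher metric by positive diagonal rescaling.

The vertical vector fields are spanned by $W\mapsto\Delta W+W\Delta$, with $\Delta$ diagonal. Their dual one-forms are $\omega_\Delta=\operatorname{tr}(\Delta W^{-1}dW)$. At $W=I$, the horizontal vectors are the symmetric matrices with zero diagonal, and

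$$d\omega_\Delta(X,Y)=-\operatorname{tr}\big(\Delta(XY-YX)\big)=0.$$

Brackets of horizontal fields are therefore horizontal at $I$. By O'Neill's (1966) formula, the quotient and ambient sectional curvatures agree on horizontal planes there. The ambient sectional curvature is a negative multiple of $\|XY-YX\|_F^2$. For $d\ge3$, it is nonzero when $X=E_{12}+E_{21}$ and $Y=E_{23}+E_{32}$.

The quotient metric is real analytic on the connected set $\mathcal C_d$, so its curvature cannot vanish on a nonempty open subset. Hence $R\not\equiv0$ on $\Omega$, and Theorems 3.1–3.3 apply. □
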